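\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,microtype}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\var}{\mathit{var}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\fin}{\mathit{fin}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\C}{\mathcal C}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Sequential Plurality Voting with Abstention:\\
a Short Proof of PSPACE-Completeness for Prefix Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Plurality elections in which voters move in a fixed order, voting has a small cost, ties are settled by a uniform lottery, and each voter must either abstain or choose from a given prefix of her ranking. \citet{Elk26} showed that it is $\PSPACE$-complete to decide whether a given candidate is a winner in a subgame-perfect equilibrium of such an election. We give a simpler proof. Our reduction dispenses with the guard voters of the original one, and its correctness follows from two short inductions. It also shows that the problem is hard even if every prefix has length at most two.
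\end{abstract}

\section{Background}
The model is due to \citet{DE10}, and the restriction to prefixes is due to \citet{Elk26}, whose notation we largely keep.

\subsection{Basic Setup}
An election has a set $\C$ of $m$ candidates and a sequence of $n$ voters. A voter $v$ has a utility function $U_v:\C\to\mathbb Q$, encoded in binary, and a prefix length $k_v\in[m]$. The $k_v$ candidates to whom she gives the highest utilities are {\em permitted} for her. When her turn comes, she sees the earlier ballots, and either votes for one permitted candidate or abstains. The {\em winner set} $W$ consists of the candidates with the most votes (so $W=\C$ if nobody votes).

The {\em value} of $W$ for $v$ is $U_v(W)=\frac1{|W|}\sum_{c\in W}U_v(c)$, and we say that $v$ {\em prefers} $W$ to $W'$ if $U_v(W)>U_v(W')$. Her payoff is $U_v(W)$ if she abstains and $U_v(W)-\varepsilon$ if she votes, where $\varepsilon$ is a rational voting cost. For every voter $v$ and all distinct non-empty $W,W'\subseteq\C$, the model requires that
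\begin{gather}
U_v(W)\ne U_v(W'),\label{eq:distinct}\\
0<\varepsilon<|U_v(W)-U_v(W')|.\label{eq:cost}
\end{gather}

\subsection{Games and Equilibria}
A {\em history} of length $t\in\{0,\dots,n\}$ lists the ballots of the first $t$ voters, where abstention counts as a ballot. We write $(h,b)$ for the history $h$ followed by the ballot $b$. A strategy of a voter selects a ballot at each history at which she moves. A strategy profile is a {\em subgame-perfect Nash equilibrium (SPNE)} if there is no history after which some voter can raise her payoff by deviating alone. Backward induction shows that an SPNE exists.

Fix an SPNE. The {\em play from $h$} is the sequence of $n$ ballots that begins with $h$ and then follows this SPNE; let $W(h)$ be its winner set. By \eqref{eq:cost}, any gain in value outweighs the cost of voting. Hence, if $v$ moves at $h$, then
\begin{equation}\label{eq:best}
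\text{$W(h)$ is the set that $v$ values most among the sets $W(h,b)$,}
\end{equation}
where $b$ ranges over her available ballots. By \eqref{eq:distinct}, this rule determines $W(h)$ recursively, so $W(h)$ does not depend on the SPNE. We write $W^*$ for $W(h)$ when $h$ is empty.

In the problem {\sc Plurality SPNE Winner with Prefix Ballots}, the input is an election satisfying \eqref{eq:distinct} and \eqref{eq:cost} together with a candidate $d$, and the question is whether $d\in W^*$. \citet{DE10} conjectured $\PSPACE$-completeness for unrestricted ballots, that is, when $k_v=m$ for all $v$. \citet{Elk26} proved it for prefix ballots, by a construction that she attributes to Astra.

We borrow the outline of that construction: variable voters choose a truth assignment, and then each clause voter either joins a tie with a candidate of her own, or vetoes the tie by voting for the favorite of a final voter. What we change is the encoding of the assignment and the utilities. This removes an entire class of voters and candidates (the guards), the estimates of average utilities, and the need to perturb the instance after analyzing it. It also lowers the largest prefix length from five to two.

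\section{Main Result}

\begin{theorem}\label{thm:main}
\textnormal{\textsc{Plurality SPNE Winner with Prefix Ballots}} is $\PSPACE$-complete. It remains so if $k_v\le2$ for every voter $v$.
\end{theorem}

The upper bound is standard \citep{DE10,Elk26}, and we dispose of it first.

\begin{proposition}\label{prop:inpspace}
The set $W^*$ can be computed in polynomial space.
\end{proposition}
\begin{proof}
Evaluate \eqref{eq:best} recursively, trying the ballots one at a time. The recursion has depth $n$, and each call stores a history, the current ballot, and the best winner set found so far.
\end{proof}

The lower bound is by reduction from TQBF, the $\PSPACE$-complete problem \citep{SM73} of deciding the truth of a formula
\[
\Phi=Q_1x_1\cdots Q_\nu x_\nu\;C_1\wedge\dots\wedge C_\mu ,
\]
in which each $Q_i$ is $\exists$ or $\forall$ and each clause $C_j$ is a disjunction of literals. We treat clauses as sets of literals and write $\overline\ell$ for the negation of a literal $\ell$. Discarding trivial instances, we assume that $\mu\ge1$ and that no clause is empty.

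\subsection{Candidates, Voters, and Utilities}
There are $m=2\nu+\mu+1$ candidates: the literals $x_1,\overline x_1,\dots,x_\nu,\overline x_\nu$, the {\em clause candidates} $c_1,\dots,c_\mu$, and one more candidate $f$. We take $d=c_1$. There are $n=\nu+\mu+1$ voters. The {\em variable voters} $\var_1,\dots,\var_\nu$ move first, the {\em clause voters} $\cl_1,\dots,\cl_\mu$ move next, and the {\em final voter} $\fin$ moves last. Table~\ref{tab:voters} gives the permitted candidates of each voter $v$, as well as an integer {\em weight} $w_v(c)$ for each candidate $c$.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lcll@{}}
\toprule
Voter $v$ & $k_v$ & Permitted & Non-zero weights $w_v$\\
\midrule
$\var_i$ with $Q_i=\exists$ & 2 & $x_i,\ \overline x_i$ & $1$ on each of $x_i,\overline x_i$\\
$\var_i$ with $Q_i=\forall$ & 2 & $x_i,\ \overline x_i$ & $1$ on each of $x_i,\overline x_i$;\quad $-1$ on $c_1$\\
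$\cl_j$ & 2 & $c_j,\ f$ & $|C_j|$ on $c_j$;\quad $-1$ on $\overline\ell$ for each $\ell\in C_j$\\
$\fin$ & 1 & $f$ & none\\
\bottomrule
\end{tabular}
\caption{The voters. All weights that are not listed are $0$.}
\label{tab:voters}
\end{table}

The idea is that a vote for a literal makes it true. Since both literals of each variable are candidates, a clause voter can test her clause using only dislikes: she loses a point for each false literal of $C_j$, and the presence of $c_j$ keeps her total positive unless all of them are false. Thus she ranks every literal below $f$, and no candidate except $f$ can ever receive two votes. By contrast, \citet{Elk26} uses one candidate per variable, and a clause voter ranks some of these above $f$. She is then entitled to vote for them, and the guards are there to neutralize such votes.

To turn weights into utilities, number the candidates other than $f$ from $1$ to $m-1$, give the $t$-th of them the {\em penalty} $p(c)=(m+1)^{-t}$, and let $p(f)=0$. Set
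\[
U_v(c)=w_v(c)-p(c),\qquad \varepsilon=(m+1)^{-(m+1)} .
\]
These numbers can be written down in polynomial time. Let $w_v(W)$ and $p(W)$ denote {\em sums} over $W$, so that $U_v(W)=(w_v(W)-p(W))/|W|$. We have $U_v(\{f\})=0$, and $0<p(W)<1$ for every other non-empty $W$. As weights are integers, for every non-empty $W\ne\{f\}$ we obtain:
\begin{equation}\label{eq:sign}
\text{$v$ prefers $W$ to $\{f\}$ if $w_v(W)\ge1$, and prefers $\{f\}$ to $W$ otherwise.}
\end{equation}

\subsection{Key Lemmas}
We first check that the instance is legal. The use of powers of $m+1$ to rule out indifference goes back to \citet{DE10}.

\begin{lemma}\label{lem:legal}
The candidates listed as permitted for $v$ are her top $k_v$ candidates, and \eqref{eq:distinct} and \eqref{eq:cost} hold.
\end{lemma}
\begin{proof}
By \eqref{eq:sign}, a voter ranks a candidate above $f$ exactly when she gives it positive weight. The first claim can now be read off Table~\ref{tab:voters}.

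Suppose that $U_v(W)=U_v(W')$. Then $|W'|\,p(W)$ and $|W|\,p(W')$ differ by an integer. In base $m+1$, the first number has the form $0.d_1\dots d_{m-1}$, where $d_t=|W'|$ if the $t$-th candidate is in $W$ and $d_t=0$ otherwise; the second is described symmetrically. Both lie in $[0,1)$, so they are equal, digit by digit. Hence $W\setminus\{f\}=W'\setminus\{f\}$. If this set is empty, then $W=W'=\{f\}$. If not, a non-zero digit gives $|W|=|W'|$, and again $W=W'$. This proves \eqref{eq:distinct}.

Finally, $U_v(W)-U_v(W')$ is an integer multiple of $(m+1)^{-(m-1)}/(|W|\,|W'|)$, a number that exceeds $\varepsilon$. So \eqref{eq:cost} follows from \eqref{eq:distinct}.
\end{proof}

The next lemma says that every clause voter holds a veto.

\begin{lemma}\label{lem:veto}
Let $h$ be a history of length less than $n$. If some clause voter votes for $f$ in the play from $h$, then $W(h)=\{f\}$. Otherwise, $W(h)$ consists of $f$ and all candidates who receive a vote in this play.
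\end{lemma}
\begin{proof}
Let $S$ be the set of candidates who have a vote when $\fin$ moves. Each candidate other than $f$ is permitted for only one voter, and so has at most one vote. If $f\in S$ or $S=\varnothing$, then $\fin$ can obtain her favorite outcome $\{f\}$ by voting. Otherwise she chooses between $S$ and $S\cup\{f\}$, and she prefers the latter because $f$ is her top candidate.
\end{proof}

\section{Putting It All Together}
An {\em assignment} of length $i\in\{0,\dots,\nu\}$ is a sequence $\sigma=(\ell_1,\dots,\ell_i)$ with $\ell_t\in\{x_t,\overline x_t\}$ for each $t$. Note that it is also a history. Let $\Phi[\sigma]$ be the formula obtained from $\Phi$ by deleting the first $i$ quantifiers and making the literals of $\sigma$ true. Each direction of the reduction takes one backward induction.

\begin{lemma}\label{lem:true}
If $\Phi$ is true, then $W^*\ne\{f\}$.
\end{lemma}
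\begin{proof}
Call a history $h$ of length $t<n$ {\em safe} if
\begin{itemize}
\item[(a)] every clause voter $\cl_j$ who has moved in $h$ has voted for $c_j$, and
\item[(b)] some assignment $\sigma$ of length $\min\{t,\nu\}$ with $\Phi[\sigma]$ true contains every literal voted for in $h$.
\end{itemize}
The empty history is safe. We show by backward induction on $t$ that $W(h)\ne\{f\}$ for every safe $h$. If $t=n-1$, then $c_1\in W(h)$ by (a) and Lemma~\ref{lem:veto}. Otherwise, take $\sigma$ as in (b) and consider the voter $v$ who moves at $h$.
\begin{itemize}
\item Let $v=\var_i$ with $Q_i=\forall$. Both $\Phi[\sigma,x_i]$ and $\Phi[\sigma,\overline x_i]$ are true, so each of her ballots, abstention included, leads to a safe history. By induction, none of them yields $\{f\}$.
\item Let $v=\var_i$ with $Q_i=\exists$. Pick $\ell\in\{x_i,\overline x_i\}$ with $\Phi[\sigma,\ell]$ true. Then $(h,\ell)$ is safe, so by induction and Lemma~\ref{lem:veto} the set $W=W(h,\ell)$ contains $\ell$. Thus $w_v(W)\ge1$.
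\item Let $v=\cl_j$. Then $(h,c_j)$ is safe, so by induction and Lemma~\ref{lem:veto} the set $W=W(h,c_j)$ contains $c_j$ and no literal outside $\sigma$. As $\sigma$ satisfies $C_j$, we have $\overline\ell\notin W$ for some $\ell\in C_j$. Thus $w_v(W)\ge1$.
\end{itemize}
In the last two cases, \eqref{eq:sign} shows that $v$ can obtain a set that she prefers to $\{f\}$, so $W(h)\neq\{f\}$ by~\eqref{eq:best}.
\end{proof}

\begin{lemma}\label{lem:tie}
If $\sigma$ is an assignment and $W(\sigma)\ne\{f\}$, then $c_1\in W(\sigma)$ and $\Phi[\sigma]$ is true.
\end{lemma}
\begin{proof}
Let $W=W(\sigma)$. By Lemma~\ref{lem:veto}, $W$ consists of $f$ and the candidates voted for in the play from $\sigma$. Each clause voter $\cl_j$ could have forced $\{f\}$ at her turn in this play, so $w_{\cl_j}(W)\ge1$ by \eqref{eq:best} and \eqref{eq:sign}. This means that $c_j\in W$ and that $\overline\ell\notin W$ for some $\ell\in C_j$. In particular, $c_1\in W$.

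We prove that $\Phi[\sigma]$ is true by backward induction on the length of $\sigma$. If the length is $\nu$, then $\overline\ell\notin W$ implies that $\ell$ occurs in $\sigma$, so $\sigma$ satisfies every clause. Otherwise, let $v=\var_i$ be the voter who moves at $\sigma$.
\begin{itemize}
\item Let $Q_i=\forall$. The set $W$ contains $c_1$ and at most one of $x_i,\overline x_i$, so $w_v(W)\le0$ and $v$ prefers $\{f\}$ to $W$. By \eqref{eq:best}, neither $W(\sigma,x_i)$ nor $W(\sigma,\overline x_i)$ is $\{f\}$. By induction, $\Phi[\sigma,x_i]$ and $\Phi[\sigma,\overline x_i]$ are true, and hence so is $\Phi[\sigma]$.
\item Let $Q_i=\exists$, and suppose that $\Phi[\sigma]$ is false. By induction, $W(\sigma,x_i)=W(\sigma,\overline x_i)=\{f\}$, so $v$ must reach $W$ by abstaining. But then $w_v(W)=0$ and she prefers $\{f\}$ to $W$, which contradicts~\eqref{eq:best}.\qedhere
\end{itemize}
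\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:inpspace} gives membership in $\PSPACE$. By Lemma~\ref{lem:legal}, our polynomial-time construction yields a legal instance with $k_v\le2$ for all $v$. Apply Lemma~\ref{lem:true}, and Lemma~\ref{lem:tie} with the empty assignment. If $\Phi$ is true, then $W^*\ne\{f\}$ and hence $c_1\in W^*$. If $\Phi$ is false, then $W^*=\{f\}$ and hence $c_1\notin W^*$.
\end{proof}

\begin{remark}
The bound $k_v\le2$ cannot be lowered unless $\mathsf P=\PSPACE$. If $k_v=1$ for all $v$, then $W(h)$ is the winner set obtained when everyone who has yet to move votes for her top candidate. Indeed, by backward induction, the voter at $h$ chooses between two tallies that differ by one vote for her top candidate $c$. That vote leaves the winner set unchanged, adds $c$ to it, or shrinks it to $\{c\}$, and none of these lowers her value.

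Also, equilibrium behavior enters our proof only through \eqref{eq:best}, which remains valid for $\varepsilon=0$. So, like that of \citet{Elk26}, the proof covers costless voting as well.
\end{remark}

The prefixes are essential to our argument: they keep the variable voters from voting for $f$, and they keep every other candidate from receiving a second vote. We therefore do not settle the conjecture of \citet{DE10} for unrestricted ballots.

\end{document}
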